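# The optimal residual rate of unrelaxed regularized forward–backward splitting for mixed variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the best possible speed of the unrelaxed forward–backward method regularized by a strongly convex function $\omega$ with $L_\omega$-Lipschitz gradient and started at the minimizer of $\omega$. For monotone mixed variational inequalities in an infinite dimensional Hilbert space, the optimal worst-case residual after $N$ steps has order $\psi(R/\sqrt N)$. Here $\psi$ is a concave modulus of continuity of the operator, and $R$ bounds the initial distance to the minimum like-norm solution. For each $N$, the lower bound holds on one problem simultaneously for all positive step sizes and all regularization parameters in $[0,2/L_\omega]$. Thus long steps, line searches and randomization cannot improve the order. In contrast, for unconstrained affine problems with the Euclidean regularizer, parameters depending on $N$ give the rate $O(1/N)$.

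**Mathematics Subject Classification:** 47J20; 65K15; 90C25; 90C60

**Keywords:** Mixed variational inequality; Forward–backward splitting; Iterative regularization; Like-norm; Lower complexity bound

## 1 Introduction

Throughout, $H$ denotes a real Hilbert space. The mixed variational inequality problem asks for a point $\bar x\in H$ with

$$f(x)-f(\bar x)+\langle A(\bar x),x-\bar x\rangle\ge 0,\qquad \forall x\in H. \tag{MVI}$$

Our standing assumptions are these:

- The function $f:H\to(-\infty,+\infty]$ is convex, proper and lower semicontinuous.
- The operator $A:H\to H$ is monotone and has a concave modulus of continuity $\psi$ (Definition 2.1).
- The solution set $\operatorname{Sol(MVI)}$ is not empty.

Indicator functions $f$ give classical variational inequalities. The modulus $\psi(s)=Ls$ gives Lipschitz operators, and every uniformly continuous operator on $H$ has some concave modulus.

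To choose among several solutions, one solves

$$\min_{x\in\operatorname{Sol(MVI)}}\omega(x). \tag{MLN}$$

We call $\omega:H\to\mathbb R$ a *like-norm* if it is strongly convex with parameter $m_\omega>0$ and has an $L_\omega$-Lipschitz gradient. The unique solution of (MLN) is the minimum like-norm solution.

In [10], Guan and Song approached (MLN) by the iteration

$$x_{n+1}=(1-s_n)x_n+s_n\operatorname{prox}_f^{\beta_n}\big(x_n-\alpha_n\nabla\omega(x_n)-\beta_nA(x_n)\big). \tag{1}$$

They obtained strong convergence under conditions that include $\beta_n^2/\alpha_n\to0$, and gave no rate. The unrelaxed case $s_n=1$ with $\omega=\frac12\|\cdot\|^2$ is the iterative regularization method of Bakushinskii and Polyak [2] and Bruck [4]; see also [18]. In min–max optimization it is called anchored gradient descent.

For unconstrained Lipschitz saddle problems, Ryu, Yuan and Yin [14] proved that the residual of this method can decay as $N^{-q}$ for every $q<1/2$. The exponent $1/2$ was reached in [16]. Cai and Zheng [6] obtained it for composite monotone inclusions; see also [7]. Methods that add an extragradient step attain $O(1/N)$, which is optimal among first order methods [5, 17].

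It is natural to ask whether better parameters alone can close this gap. In convex minimization, irregular long steps do accelerate gradient descent [1]. The lower bound of Golowich et al. [8] does not exclude such a gain, because it concerns methods with constant coefficients. It is also proved on affine problems, and Example 5.1 below shows that on unconstrained affine problems suitable parameters do give $O(1/N)$.

The aim of this paper is to settle the question for the unrelaxed method started at the minimizer of $\omega$. Let $H$ be infinite dimensional, and let $R$ bound the initial distance to the minimum like-norm solution. We prove that, for every like-norm and every modulus, the optimal worst-case residual after $N\ge2$ steps has order

$$\psi\big(R/\sqrt N\big).$$

The main part is the lower bound, Theorem 3.1. Its hard problem is fixed before the parameters are chosen, and it defeats all $\beta_n>0$ and all $\alpha_n\in[0,2/L_\omega]$. Hence even complete knowledge of the problem does not help in choosing them. The matching upper bound, Theorem 3.2, extends the rate of [6] to all like-norms and all moduli when $N$ is prescribed. For the relaxed iteration (1) we prove only a weaker lower bound, for the Euclidean like-norm and fixed infinite parameter sequences (Example 5.2).

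## 2 Mathematical toolbox

For $\beta>0$ we write

$$\operatorname{prox}_f^\beta(x)=\operatorname*{argmin}_{y\in H}\Big\{\beta f(y)+\tfrac12\|x-y\|^2\Big\}=(I+\beta\partial f)^{-1}(x).$$

Accuracy is measured, as in [5, 6], by the residual

$$\operatorname{res}(x)=\operatorname{dist}\big(0,A(x)+\partial f(x)\big).$$

It vanishes exactly on $\operatorname{Sol(MVI)}$.

**Definition 2.1** A *modulus* is a continuous, concave, nondecreasing function $\psi$ on $[0,\infty)$ with $\psi(0)=0$ and $\psi(s)>0$ for $s>0$. The operator $A$ has modulus $\psi$ if $\|A(x)-A(y)\|\le\psi(\|x-y\|)$ for all $x,y\in H$.

Every modulus satisfies

$$\psi(\varrho)\min\{s/\varrho,1\}\le\psi(s)\le\psi(\varrho)(1+s/\varrho),\qquad s\ge0,\ \varrho>0. \tag{2}$$

**Lemma 2.1** [3]

(i) *The maps $\operatorname{prox}_f^\beta$ and $(I+\beta(A+\partial f))^{-1}$ are nonexpansive and defined on all of $H$. The second has fixed point set $\operatorname{Sol(MVI)}$.*

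(ii) *If $0\le\alpha\le1/L_\omega$, then $I-\alpha\nabla\omega$ is $(1-\alpha m_\omega)$-Lipschitz.*

We also use the fact that a Lipschitz map $\mathbb R^D\to\mathbb R^D$ is monotone if the quadratic form of its Jacobian is nonnegative almost everywhere. This follows by mollification.

The next lemma will reduce a general like-norm to the Euclidean one. Its proof is an elementary version of Milman's random subspace argument [13].

**Lemma 2.2** *Let $H$ be infinite dimensional and let $\omega$ be a like-norm with $\nabla\omega(0)=0$. Given an integer $D\ge2$ and $R,\epsilon>0$, there is a $D$-dimensional subspace $F$ with the following property. For each $x\in F$ with $\|x\|\le R$ there is $\gamma\in[0,L_\omega]$ such that $\|P_F\nabla\omega(x)-\gamma x\|\le\epsilon$.*

*Proof* Fix a $D$-dimensional subspace $F_0$ and a finite $\epsilon/(4L_\omega)$-net $X$ in its ball of radius $R$, with $0\notin X$. Let $W\supset F_0$ have finite dimension $D'$, and let $U$ be a Haar distributed orthogonal map of $W$.

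For $x\in X$ put $y=Ux$ and $\gamma=\langle\nabla\omega(y),y\rangle/\|y\|^2\in[0,L_\omega]$. The vector $P_{UF_0}\nabla\omega(y)-\gamma y$ is the projection of $\nabla\omega(y)$ onto $UF_0\cap y^\perp$. Given $y$, this is a uniformly distributed $(D-1)$-dimensional subspace of $W\cap y^\perp$. The expected squared norm of that vector is therefore at most $L_\omega^2R^2(D-1)/(D'-1)$.

For large $D'$, the sum of these expectations over $X$ is less than $\epsilon^2/4$. So for some $U$ the error is at most $\epsilon/2$ on all of $UX$. Passing from the net to the ball adds at most $\epsilon/2$. Take $F=UF_0$. $\square$

## 3 Main result

We study the following method.

**Algorithm 3.1** Put $x_0=\operatorname{argmin}_H\omega$ and

$$x_{n+1}=\operatorname{prox}_f^{\beta_n}\big(x_n-\alpha_n\nabla\omega(x_n)-\beta_nA(x_n)\big),$$

where $\alpha_n\in[0,2/L_\omega]$ and $\beta_n>0$ are arbitrary.

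Let $\mathcal P(\psi,R)$ be the class of pairs $(f,A)$ that satisfy the standing assumptions with modulus $\psi$ and whose minimum like-norm solution $\bar x$ satisfies $\|\bar x-x_0\|\le R$.

The hard problem has one slow real coordinate $u$, which must rise from $0$ to nearly $1$, and many complex coordinates confined to small disks. While $u$ is low, these are pushed to the boundaries of their disks. When $u$ is high they rotate, and forward steps cannot remove the rotation without undoing the progress in $u$. The difficulty is that the parameters may move $u$ up and down so that different pushes cancel. We use two families of disks, one against slow final ascents of $u$ and one against fast ones.

Let $N\ge N_0$, where $N_0$ is a sufficiently large absolute constant. All estimates up to Proposition 3.1 are made under this assumption. Put

$$\mu=10^{-6}N^{-1/2},\qquad d=\mu^{1/6},\qquad \eta=N^{-4}.$$

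Let $E=\mathbb R\times\mathbb C^{4N}$ be the real Euclidean space of dimension $8N+1$ with norm

$$\|(u,z)\|^2=u^2+\frac{\mu^2}{4N}\sum_{j=1}^{4N}|z^j|^2.$$

The *first family*, $1\le j\le2N$, has the data

$$\theta_j(u)=1,\qquad \phi_j(u)=(3/8-u)_+,\qquad r_j=\frac1{64}\Big(1+\frac j{2N}\Big).$$

The *second family*, $2N<j\le4N$, has thresholds $v_j=\frac12+\frac{j-2N}{8N}$ and the data

$$\theta_j(u)=(u-v_j-d)_+,\qquad \phi_j(u)=(v_j+d^2-u)_+,\qquad r_j=\frac1{32}.$$

On $[0,1]$, all $\theta_j$ and $\phi_j$ are $1$-Lipschitz with values in $[0,1]$.

Let $\Pi_r$ be the projection of $\mathbb C$ onto $\{|z|\le r\}$. Write $\bar u=P_{[0,1]}(u)$ and $\chi(z)=P_{[0,1]}(2-2|z|)$. Define

$$B_j(u,z)=\chi(z)\big((\mu+i\theta_j(u))z-\phi_j(u)\big)+18\big(\Pi_1z-\Pi_{1/4}z\big),$$

$$\mathcal A(u,z)=\Big(\mu(\bar u-1),\big(B_j(\bar u,z^j)\big)_{j}\Big),\qquad C=[0,1]\times\prod_{j=1}^{4N}\{|z^j|\le r_j\}.$$

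On $C$ we have simply $B_j(u,z^j)=(\mu+i\theta_j(u))z^j-\phi_j(u)$. The other terms serve only to extend the operator to all of $E$.

**Lemma 3.1** *The operator $\mathcal A$ is monotone, and*

$$\|\mathcal A(x)-\mathcal A(y)\|\le36\min\{\|x-y\|,\mu\},\qquad x,y\in E. \tag{3}$$

*The variational inequality for $\mathcal A$ on $C$ has the unique solution $(1,0)$. For $(u,z)\in C$ its residual is at least $\mu(1-u)$. If $u\ge7/8$, the residual is also at least $\|(0,z)\|/10$.*

*Proof* The first summand of $B_j$ is $8$-Lipschitz in $z$. The second has a symmetric positive semidefinite Jacobian, whose eigenvalues are at least $9$ on $1/2<|z|<1$. Since $\chi=1$ on $|z|\le1/2$, the quadratic form of $\partial_zB_j$ is at least $\mu|\dot z|^2$ almost everywhere on $|z|<1$. There we also have $|\partial_uB_j|\le2$.

Consider the map $(u,z)\mapsto(\bar u,\mu B_j(\bar u,z))$ on the standard Euclidean space $\mathbb R\times\mathbb C$. For $0<u<1$ and $|z|<1$, the quadratic form of its Jacobian is at least

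$$\dot u^2-2\mu|\dot u||\dot z|+\mu^2|\dot z|^2\ge0.$$

Elsewhere the cross term vanishes and the remaining terms are nonnegative. So this map is monotone. Averaging its monotonicity inequalities over $j$ and multiplying by $\mu$ shows that $\mathcal A$ is monotone.

Each $B_j$ is bounded by $17$, is $2$-Lipschitz in $u$, and is $26$-Lipschitz in $z$. Hence $\mathcal A$ is bounded by $18\mu$ and is $29$-Lipschitz. This gives (3).

The normal cone of $C$ is the product of the normal cones of its factors. The first coordinate gives the bound $\mu(1-u)$. If $u\ge7/8$, then $\phi_j(u)=0$ and $\theta_j(u)\ge1/10$. The $j$th complex coordinate of any element of $\mathcal A(u,z)+N_C(u,z)$ is then $(\mu+s+i\theta_j(u))z^j$ with $s\ge0$, and its modulus is at least $|z^j|/10$. These bounds and $\mathcal A(1,0)=0$ prove the remaining assertions. $\square$

We now consider an arbitrary sequence in $E$ of the form

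$$\tilde x_0=0,\qquad \tilde x_{n+1}=P_C\big(a_n\tilde x_n-b_n\mathcal A(\tilde x_n)+\varepsilon_n\big), \tag{4}$$

where $|a_n|\le1$, $b_n\ge0$, and every coordinate of $\varepsilon_n$ has modulus at most $\eta$. Write $\tilde x_n=(u_n,z_n)$ and set

$$t_n=\mu b_n,\qquad p_n=a_n-t_n,\qquad \rho_n(\theta)=|p_n-ib_n\theta|.$$

Then (4) reads

$$u_{n+1}=P_{[0,1]}\big(p_nu_n+t_n+\varepsilon_n^0\big), \tag{5}$$

$$z^j_{n+1}=\Pi_{r_j}\Big(\big(p_n-ib_n\theta_j(u_n)\big)z^j_n+b_n\phi_j(u_n)+\varepsilon_n^j\Big). \tag{6}$$

When $j$ is fixed, we drop it from the notation. The next lemma shows that a rise of $u$ under a push forces contact with the boundary of the disk.

**Lemma 3.2** *Fix $j$, indices $m<l\le N$, and $\sigma\in(0,1]$. Suppose that $\sigma(u_l-u_m)\ge\mu$ and that*

$$u_{n+1}>0,\qquad \phi(u_n)-(\mu+\theta(u_n))r\ge\sigma\qquad(m\le n<l).$$

*Then some $k\in(m,l]$ satisfies $|z_k|=r$ and $\operatorname{Re}z_k>0$.*

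*Proof* Suppose not. Then the projection in (6) does not decrease the real part at any of these steps. Hence, for $m\le n<l$,

$$\operatorname{Re}z_{n+1}\ge a_n\operatorname{Re}z_n+\sigma b_n-\eta,\qquad u_{n+1}\le a_nu_n+\mu b_n+\eta.$$

The numbers $V_n=\sigma u_n/\mu-\operatorname{Re}z_n$ satisfy $V_n\ge-r$ and

$$V_{n+1}\le a_nV_n+2\eta/\mu\le\max\{V_n,r\}+2\eta/\mu.$$

It follows that

$$\sigma u_l/\mu-r\le V_l\le\sigma u_m/\mu+r+2N\eta/\mu.$$

Thus $1\le2r+2N\eta/\mu$, which is false because $r\le1/32$. $\square$

Fix $K\le N$ with $u_K\ge7/8$. Let $n_0$ and $n_1$ be the last indices $n\le K$ with $u_n\le1/8$ and $u_n\le3/8$, respectively. Then $n_0\le n_1<K$. For $n_1<n<K$ put

$$h_n=\min\{t_n,1/6\},\qquad q_n=\frac{u_n}{(1-8\eta)u_{n+1}}.$$

Call step $n$ *long* if $t_n>1/6$, and *short* otherwise.

**Lemma 3.3** *The following estimates hold.*

(i) *If $n_0<k\le l\le K$, then $\prod_{n=k}^{l-1}\rho_n(1)\ge1/9$.*

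(ii) *If $n_1<k\le l\le K$, then $\prod_{n=k}^{l-1}q_n\le3$.*

(iii) *If step $n\in(n_1,K)$ is short, then $0<p_n\le1$ and $\log(q_n\rho_n(\theta))\ge-5h_n$ for all $\theta\ge0$.*

(iv) *If $n\in(n_1,K)$ and $\theta\ge10^6\mu$, then*

$$\log(q_n\rho_n(\theta))\ge15h_n-10^6\mu^2/\theta^2.$$

*For a long step the last term may be omitted.*

*Proof* For $n_0<n<K$, both $u_n$ and $u_{n+1}$ exceed $1/8$. By (5) and the Cauchy–Schwarz inequality,

$$(1-8\eta)u_{n+1}\le p_nu_n+\mu b_n\le\rho_n(1)\,u_n\sqrt{1+64\mu^2}. \tag{7}$$

The product in (i) is therefore at least $\frac18(1-8\eta)^Ne^{-32N\mu^2}\ge\frac19$. The product in (ii) telescopes and is at most $\frac83(1-8\eta)^{-N}\le3$.

Let $n_1<n<K$ and $s=\theta/(3\mu)$. We have $q_n\ge1/3$, and the first inequality in (7) gives $q_np_n\ge1-3t_n$. Hence

$$q_n^2\rho_n(\theta)^2\ge(1-3t_n)_+^2+s^2t_n^2.$$

For a long step and $\theta\ge10^6\mu$, this gives $q_n\rho_n(\theta)\ge s/6\ge e^{15/6}$, as claimed in (iv).

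For a short step, $1-3t_n\ge e^{-5t_n}$. So $p_n>0$ and

$$\log(q_n\rho_n(\theta))\ge-5t_n+\tfrac12\log(1+s^2t_n^2).$$

This proves (iii). If $st_n\ge e^4$, the last summand is at least $4\ge20t_n$. Otherwise, concavity of the logarithm shows that it is at least

$$4e^{-8}s^2t_n^2\ge20t_n-25e^8/s^2\ge20t_n-10^6\mu^2/\theta^2.$$

This completes (iv). $\square$

**Proposition 3.1** *Every sequence of the form (4) satisfies $\operatorname{res}(\tilde x_K)\ge10^{-7}\mu$ for $0\le K\le N$.*

*Proof* By Lemma 3.1 we may assume that $u_K\ge7/8$, and it suffices to prove that

$$|z_K^j|\ge10^{-5}\quad\text{for at least } N \text{ indices } j. \tag{8}$$

For $n_1<k\le K$ put $\tau_k=\sum_{n=k}^{K-1}h_n$, and let $\tau=\tau_{n_1+1}$.

**Case 1: $\tau\ge\frac15\log N$.** We use the first family. For $n_0<k\le K$ define

$$G_k=\prod_{n=k}^{K-1}(p_n-ib_n),\qquad Y_k=\sum_{n=k}^{K-1}b_n(3/8-u_n)_+\,G_{n+1}.$$

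These numbers do not depend on $j$. Lemma 3.3(i) gives $|G_k|\ge1/9$ and $|G_l|\le9|G_k|$ for $l\ge k$. Parts (ii) and (iv) give

$$|G_{n_1+1}|\ge\tfrac13\exp(15\tau-10^{-6})\ge N^3/4.$$

Consequently,

$$|G_k|\ge N^3/36\quad(n_0<k\le n_1),\qquad Y_k=0\quad(k>n_1). \tag{9}$$

Consecutive radii differ by $1/(128N)$. So for each $k\in(n_0,K]$, at most one $j\le2N$ satisfies $\big|r_j-|Y_k/G_k|\big|<1/(256N)$. After discarding these indices, at least $N$ remain. Fix one of them.

Apply Lemma 3.2 with $m=n_0$, $\sigma=1/16$, and $l$ the first index after $n_0$ with $u_l\ge1/4$. It shows that $|z_k|=r$ for some $k\in(n_0,K]$. Take the last such $k$. All later projections in (6) up to time $K$ are inactive, so

$$z_K=G_kz_k+Y_k+\sum_{n=k}^{K-1}G_{n+1}\varepsilon_n^j.$$

Therefore

$$|z_K|\ge|G_k|\Big(\big|r-|Y_k/G_k|\big|-9N\eta\Big).$$

If $k\le n_1$, then (9) and the choice of $j$ make the right side larger than $1$. This contradicts $|z_K|\le r$. Hence $k>n_1$ and $Y_k=0$, and we get

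$$|z_K|\ge\tfrac19\big(\tfrac1{64}-9N\eta\big)\ge10^{-3}.$$

This proves (8).

**Case 2: $\tau<\frac15\log N$.** We use the second family.

*Step 1: discarding thresholds.* Put $\ell_k=\min_{k\le n\le K}u_n$. For each integer $\nu\ge0$ with $2^\nu<\tau$, let $k_\nu$ be the smallest $k>n_1$ with $\tau_k\le2^\nu$, and put $d_\nu=2^{-\nu/2}/100$. Since $h_n\le1/6$ and $2^\nu<\log N$,

$$\tau_{k_\nu}\ge\tfrac56\,2^\nu,\qquad d_\nu\ge2d. \tag{10}$$

Discard $j$ if $v_j$ lies in one of the following intervals:

- (a) $[\ell_{k_\nu}-d_\nu,\ell_{k_\nu}]$, where $2^\nu<\tau$;
- (b) $[u_n-2d,u_n]$, where $n\in(n_1,K)$ is a long step;
- (c) $[\ell_k-d^2,\ell_k]$, where $k\in(n_1,K]$ and $u_k-\ell_k\ge d/2$.

There are at most $\tau+1$ intervals in (a), with total length below $0.035$. There are at most $6\tau$ intervals in (b).

To count (c), note that (5) gives $u_{n+1}-u_n\le6h_n+\eta$. The sum of all decreases of $u_n$ between times $n_1+1$ and $K$ is thus at most $6\tau+2$. The sequence $\ell_k$ is nondecreasing, so its level sets are disjoint blocks of consecutive indices. In each block that contributes to (c), $u_n$ falls by at least $d/2$. Hence (c) contains at most $(12\tau+4)/d$ distinct intervals, with total length at most $(12\tau+4)d$.

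Altogether there are $O(N^{1/12}\log N)$ intervals, with total length at most $0.035+o(1)$. The thresholds have spacing $1/(8N)$, so at most $0.28N+o(N)$ indices are discarded. At least $N$ remain.

Fix a remaining $j$, with threshold $v$. Let $m$ be the last index $n\le K$ with $u_n<v$. Then $n_1\le m<K$, and $\ell_n\ge v$ for $m<n\le K$. Write

$$\theta_n=\theta(u_n),\qquad \phi_n=\phi(u_n),\qquad \rho_n=\rho_n(\theta_n),\qquad \Gamma_k=\prod_{n=k}^{K-1}\rho_n.$$

*Step 2: the products stay bounded below.* If step $n\in(m,K)$ is long, exclusion of (b) gives $u_n>v+2d$. Then $\theta_n\ge d\ge10^6\mu$. By Lemma 3.3(iii) and (iv),

$$\log(q_n\rho_n)\ge-5h_n\qquad(m<n<K). \tag{11}$$

We claim that

$$\Gamma_l\le3N\,\Gamma_k,\qquad \Gamma_k\ge e^{-5}/3\qquad(m<k\le l\le K). \tag{12}$$

The first inequality follows from (11), Lemma 3.3(ii) and $e^{5\tau}\le N$. The second follows in the same way if $\tau_k\le1$.

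If $\tau_k>1$, choose $\nu\ge0$ with $2^\nu<\tau_k\le2^{\nu+1}$. Then $k_\nu>k$, and exclusion of (a) gives $\ell_{k_\nu}>v+d_\nu$. By (10), $\theta_n\ge d_\nu/2$ for $k_\nu\le n<K$. Use (11) before time $k_\nu$ and Lemma 3.3(iv) from then on:

$$\sum_{n=k}^{K-1}\log(q_n\rho_n)\ge-5\cdot2^{\nu+1}+15\cdot\tfrac56\,2^\nu-\frac{4\cdot10^6N\mu^2}{d_\nu^2}=(-10+12.5-0.04)\,2^\nu>0.$$

Thus $\Gamma_k\ge1/3$, and (12) is proved.

*Step 3: all pushes precede all rotations.* We claim that

$$m<n\le l\le K\ \text{ and }\ \theta_n>0\quad\Longrightarrow\quad\phi_l=0. \tag{13}$$

Otherwise $u_n>v+d$ and $v\le\ell_n<v+d^2$. Then $u_n-\ell_n\ge d/2$, and $v$ lies in an interval of type (c), a contradiction.

*Step 4: conclusion.* Apply Lemma 3.2 with this $m$, with $\sigma=d^2/4$, and with $l$ the first index after $m$ such that $u_l\ge v+d^2/2$. Its hypotheses hold: $\theta_n=0$ and $\phi_n\ge d^2/2$ for $m\le n<l$, and $\sigma(u_l-u_m)\ge d^4/8\ge\mu$. We obtain $k_*\in(m,K]$ with $|z_{k_*}|=r$ and $\operatorname{Re}z_{k_*}>0$.

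For $k_*\le n<K$ we have

$$\big|(p_n-ib_n\theta_n)z_n+b_n\phi_n\big|\ge\rho_n|z_n|-N\eta. \tag{14}$$

This is clear if $\phi_n=0$. Suppose $\phi_n>0$. By (13), $\theta$ vanishes at all steps from $k_*$ to $n$. By Step 2 these steps are short, so their multipliers $p$ lie in $(0,1]$. Induction in (6) then gives $\operatorname{Re}z_n\ge-N\eta$. Adding a nonnegative real number to $p_nz_n$ can therefore lower its modulus by at most $N\eta$. This proves (14).

Let $k\in[k_*,K]$ be the last index with $|z_k|=r$. The later projections are inactive, so $|z_{n+1}|\ge\rho_n|z_n|-2N\eta$ for $k\le n<K$. By (12),

$$|z_K|\ge\Gamma_kr-2N\eta\sum_{n=k}^{K-1}\Gamma_{n+1}\ge\Gamma_k\big(r-6N^3\eta\big)\ge\frac{e^{-5}}3\Big(\frac1{32}-\frac6N\Big)\ge10^{-5}.$$

This proves (8) in the second case as well. $\square$

**Remark 3.1** The removal of the intervals (a) follows the idea of Borel's growth lemma; see [11].

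**Theorem 3.1** *There is an absolute constant $c>0$ with the following property. Let $H$ be infinite dimensional, $\omega$ a like-norm, $\psi$ a modulus, $R>0$ and $N\ge1$. Then there is $(f,A)\in\mathcal P(\psi,R)$, with a unique solution and with $f$ the indicator of a compact convex set, such that every sequence generated by Algorithm 3.1 satisfies*

$$\operatorname{res}(x_n)\ge c\,\psi\big(R/\sqrt N\big),\qquad n=0,1,\dots,N.$$

*Proof* Translate so that $x_0=0$, and first let $N\ge N_0$. Apply Lemma 2.2 with dimension $8N+1$, radius $2R$ and tolerance $\epsilon=L_\omega R\mu\eta/(4\sqrt N)$. Let $U:E\to H$ be a linear isometry onto the resulting subspace. Let $f$ be the indicator of $RU(C)$, and put

$$A(x)=\lambda\,U\mathcal A(U^*x/R),\qquad \lambda=\frac{\psi(\mu R)}{36\mu}.$$

The operator $A$ is monotone, and it has modulus $\psi$ by (2) and (3). The unique solution is $RU(1,0)$, which has norm $R$.

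The iterates have the form $x_n=RU\tilde x_n$ with $\tilde x_n\in C$, so $\|x_n\|\le2R$. They satisfy

$$\tilde x_{n+1}=P_C\Big(\tilde x_n-\frac{\alpha_n}RU^*\nabla\omega(x_n)-\frac{\lambda\beta_n}R\mathcal A(\tilde x_n)\Big).$$

Let $\gamma_n\in[0,L_\omega]$ be given by Lemma 2.2 at $x_n$. The recursion takes the form (4) with

$$a_n=1-\alpha_n\gamma_n\in[-1,1],\qquad b_n=\frac{\lambda\beta_n}R,\qquad \|\varepsilon_n\|\le\frac{2\epsilon}{L_\omega R}=\frac{\mu\eta}{2\sqrt N}.$$

In particular, every coordinate of $\varepsilon_n$ has modulus at most $\eta$.

The map $U^*$ sends $A(x_n)+\partial f(x_n)$ into $\lambda(\mathcal A(\tilde x_n)+N_C(\tilde x_n))$. Proposition 3.1 and (2) now give

$$\operatorname{res}(x_n)\ge10^{-7}\lambda\mu=\frac{10^{-7}}{36}\psi(\mu R)\ge\frac{10^{-13}}{36}\psi\big(R/\sqrt N\big).$$

For $N<N_0$, use the problem constructed for $N_0$. By (2), this reduces the constant by a factor of at most $\sqrt{N_0}$. $\square$

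We next show that this order is attained. As in [10], the explicit sequence is compared with an implicit one. The estimate of consecutive differences follows the argument of Sabach and Shtern [15].

**Theorem 3.2** *Let $H$ be any real Hilbert space and let $N\ge2$. Put*

$$\kappa=L_\omega/m_\omega,\qquad k=\lceil4\kappa\rceil,\qquad \varrho=R/\sqrt N,\qquad L=\psi(\varrho)/\varrho.$$

*In Algorithm 3.1 choose*

$$\alpha_n=\frac2{m_\omega(n+k)},\quad \beta_n=\frac1{L\sqrt N}\quad(0\le n\le N-2),\qquad \alpha_{N-1}=0,\quad\beta_{N-1}=\frac1L.$$

*Then $\operatorname{res}(x_N)\le M\psi(R/\sqrt N)$ for every $(f,A)\in\mathcal P(\psi,R)$, where $M$ depends only on $\kappa$.*

*Proof* Below, $M$ denotes varying constants that depend only on $\kappa$, and $0\le n\le N-2$. Put $\beta=1/(L\sqrt N)$, $S_n=I-\alpha_n\nabla\omega$ and $w_n=(n+k-2)(n+k-1)$. By Lemma 2.1, $S_n$ is Lipschitz with constant

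$$a_n=1-m_\omega\alpha_n=w_n/w_{n+1}\ge1/2.$$

Define $y_0=x_0$ and $y_{n+1}=(I+\beta(A+\partial f))^{-1}(S_ny_n)$. Since $\|\nabla\omega(\bar x)\|\le L_\omega R$,

$$\|y_{n+1}-\bar x\|\le a_n\|y_n-\bar x\|+(1-a_n)\kappa R.$$

By induction, $\|y_n-\bar x\|\le\kappa R$, and hence $\|\nabla\omega(y_n)\|\le2\kappa L_\omega R$.

The differences $D_n=\|y_{n+1}-y_n\|$ satisfy $D_0\le2\kappa R$ and, for $n\ge1$,

$$D_n\le a_nD_{n-1}+(\alpha_{n-1}-\alpha_n)\|\nabla\omega(y_{n-1})\|.$$

Thus $w_{n+1}D_n\le w_nD_{n-1}+4\kappa^2R$, and therefore

$$D_n\le\frac{MR}{n+1},\qquad \|S_ny_n-y_{n+1}\|\le\frac{MR}{n+1}. \tag{15}$$

Now put $\Delta_n=x_n-y_n$, $\Delta_n'=S_nx_n-S_ny_n$ and $g_n=A(x_n)-A(y_{n+1})$. Monotonicity of $\partial f$ gives $\langle\Delta'_n-\beta g_n-\Delta_{n+1},\Delta_{n+1}\rangle\ge0$, that is,

$$\|\Delta_{n+1}\|^2+\|\Delta_{n+1}-\Delta_n'\|^2\le\|\Delta_n'\|^2-2\beta\langle g_n,\Delta_{n+1}\rangle.$$

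In the inner product, substitute

$$\Delta_{n+1}=(x_n-y_{n+1})+(\Delta_{n+1}-\Delta'_n)+(\Delta_n'-\Delta_n)+(y_{n+1}-y_n).$$

Use monotonicity of $A$ for the first summand and Young's inequality for the other three. This yields

$$\|\Delta_{n+1}\|^2\le(a_n^2+\alpha_n^2L_\omega^2)\|\Delta_n\|^2+D_n^2+3\beta^2\|g_n\|^2.$$

By (2), $\|g_n\|\le L(\|\Delta_n\|+D_n+\varrho)$. Together with (15), this gives

$$\|\Delta_{n+1}\|^2\le a_n^2\Big(1+4\alpha_n^2L_\omega^2+\frac{36}N\Big)\|\Delta_n\|^2+\frac{MR^2}{(n+1)^2}.$$

The product of the factors in parentheses is at most $M$. Multiply by $w_{n+1}^2$ and iterate from $\Delta_0=0$. We obtain $w_{N-1}^2\|\Delta_{N-1}\|^2\le MR^2N^3$, so $\|\Delta_{N-1}\|\le M\varrho$.

Write $x=x_{N-1}$ and $y=y_{N-1}$. By (15) there is $\xi\in A(y)+\partial f(y)$ with $\|\xi\|\le ML\varrho$. Since

$$y=\operatorname{prox}_f^{1/L}\big(y-(A(y)-\xi)/L\big),\qquad x_N=\operatorname{prox}_f^{1/L}\big(x-A(x)/L\big),$$

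nonexpansiveness and (2) give $\|x_N-y\|\le M\varrho$. Hence $\|x_N-x\|\le M\varrho$. Finally,

$$L(x-x_N)+A(x_N)-A(x)\in A(x_N)+\partial f(x_N),$$

and this vector has norm at most $ML\varrho=M\psi(\varrho)$. $\square$

**Corollary 3.1** *Let $H$ be infinite dimensional and $N\ge2$. With infima taken over the parameters of Algorithm 3.1,*

$$c\,\psi\Big(\frac R{\sqrt N}\Big)\le\sup_{\mathcal P(\psi,R)}\ \inf_{(\alpha_n,\beta_n)}\ \min_{n\le N}\operatorname{res}(x_n)\le\inf_{(\alpha_n,\beta_n)}\ \sup_{\mathcal P(\psi,R)}\operatorname{res}(x_N)\le M\psi\Big(\frac R{\sqrt N}\Big).$$

## 4 Application

Let $f$ be the indicator of a closed convex set $Q$ and let $\omega=\frac12\|\cdot\|^2$. Algorithm 3.1 becomes the projection method for the minimum-norm solution studied in [2, 6, 18].

**Algorithm 4.1** Put $x_0=0$ and

$$x_{n+1}=P_Q\big((1-\alpha_n)x_n-\beta_nA(x_n)\big),\qquad \alpha_n\in[0,2],\quad\beta_n>0.$$

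**Theorem 4.1** *Let $0<\gamma\le1$ and $L,R>0$. Consider monotone variational inequalities with $\|A(x)-A(y)\|\le L\|x-y\|^\gamma$ that have a solution of norm at most $R$. There are absolute constants $c,M>0$ such that the following hold.*

(i) *For $N\ge2$, the parameters of Theorem 3.2 give $\operatorname{res}(x_N)\le MLR^\gamma N^{-\gamma/2}$ on every such problem.*

(ii) *For $N\ge N_0$, there is such a problem in $\mathbb R^{8N+1}$ on which every run of Algorithm 4.1 satisfies $\min_{n\le N}\operatorname{res}(x_n)\ge cLR^\gamma N^{-\gamma/2}$.*

*Proof* Take $\psi(s)=Ls^\gamma$. Part (i) is Theorem 3.2. For (ii), repeat the proof of Theorem 3.1 with $H=E$ and $U=I$. Lemma 2.2 is not needed, since $\nabla\omega=I$ and hence $\varepsilon_n=0$. $\square$

Part (ii) concerns all parameter sequences at once. It therefore covers every adaptive rule, every line search with any number of trial evaluations, and every realization of a random rule. For Lipschitz operators and unrestricted dimension, Algorithm 4.1 needs order $(LR/\epsilon)^2$ iterations in the worst case to reach a small residual $\epsilon$. In particular, the $N^{-1/2}$ rate of [6] cannot be improved by tuning these parameters.

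## 5 Two examples

The first example shows that Theorem 4.1(ii) with $\gamma=1$ cannot be proved with unconstrained affine problems. The weights come from Borel's summation method [9], which is also the basis of uniformization for Markov chains [12].

**Example 5.1** Let $Q=H$, $N\ge1$ and $S=N/10$. Define

$$\pi_k=\frac1S\int_0^Se^{-s}\frac{s^k}{k!}\,ds\quad(k\ge0),\qquad \alpha_{N-1-k}=\frac{\pi_k}{\pi_k+\dots+\pi_N}\quad(0\le k<N),$$

and put $\beta_n=(1-\alpha_n)/L$. Then for every affine, monotone, $L$-Lipschitz operator $A$ with a zero $\bar x$, Algorithm 4.1 gives

$$\|A(x_N)\|\le\frac{24L\|\bar x\|}N.$$

To see this, write $A(x)=LT(x-\bar x)$, where $T$ is linear and monotone with $\|T\|\le1$. Let $Z=\pi_0+\dots+\pi_N$. Unrolling the recursion gives

$$x_N-\bar x=-\frac1Z\sum_{k=0}^N\pi_k(I-T)^k\bar x.$$

For the full series,

$$T\sum_{k=0}^\infty\pi_k(I-T)^k=\frac1S\int_0^STe^{-sT}\,ds=\frac{I-e^{-ST}}S.$$

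Monotonicity gives $\|e^{-ST}\|\le1$, so this operator has norm at most $20/N$. The terms with $k>N$ contribute at most

$$\sum_{k>N}\pi_k2^k\le2^{-N-1}\sum_{k\ge0}\pi_k4^k\le2^{-N-1}e^{3N/10}\le\frac1{2N}.$$

Since $\sum_k\pi_k=1$, the same estimate gives $Z\ge7/8$. The claim follows from $\frac87(20+\frac12)<24$.

The second example treats the relaxed iteration. It is much weaker than Theorem 3.1, because the parameters may depend neither on $N$ nor on the problem, and the starting point varies.

**Example 5.2** Let $H=\mathbb R^2$, $f=0$ and $\omega=\frac12\|\cdot\|^2$. In (1), fix infinite sequences $s_n\in(0,1]$, $\alpha_n\in[0,1]$ and $\beta_n>0$. Let $\mathcal E_n$ be the supremum of $\|A(x_n)\|$ over all $\|x_0\|\le1$ and all monotone $1$-Lipschitz operators with a zero in the closed unit ball. Then

$$\limsup_{n\to\infty}\sqrt n\,\mathcal E_n\ge1/3.$$

Suppose instead that $\mathcal E_n\le1/(3\sqrt n)$ for all large $n$. Put $a_n=1-s_n\alpha_n$ and $b_n=s_n\beta_n$. Define $T_0=0$ and $T_{n+1}=a_nT_n+b_n$.

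First take $x_0=0$ and $A(\xi_1,\xi_2)=(\lambda((\xi_1)_+-1),0)$ with $\lambda=\min\{1,1/(2T_n)\}$. The first coordinate of $x_n$ is at most $\lambda T_n\le1/2$, so $\mathcal E_n\ge\lambda/2$. Hence $T_n^2\ge9n/16$ for large $n$.

Next let $A$ be the rotation by a right angle, and let $\|x_0\|=1$. By the Cauchy–Schwarz inequality,

$$\mathcal E_n\ge\prod_{k<n}\sqrt{a_k^2+b_k^2}\ge\prod_{k<n}\frac{T_{k+1}}{\sqrt{T_k^2+1}}\ge c'\,T_n\,n^{-8/9}\ge\tfrac34c'\,n^{-7/18}$$

for some $c'>0$ and all large $n$. This contradicts the assumed bound.

## 6 Concluding remarks

In infinite dimensional Hilbert spaces, Algorithm 3.1 has optimal worst-case residual of order $\psi(R/\sqrt N)$, for every like-norm with Lipschitz gradient and every concave modulus $\psi$. Choosing its parameters with full knowledge of the problem improves the worst case by at most a factor depending on $L_\omega/m_\omega$. The constants have not been optimized.

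The result concerns the iterates themselves, not their averages. The lower bound uses a constraint, and it uses $s_n=1$ to place an iterate exactly on the boundary of a disk. We do not know whether Theorem 3.1 remains true with arbitrary relaxation parameters, or with a nonlinear operator and $f=0$.
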